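\documentclass[twocolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NQ}{N_{\mathrm{Q}}}
\newcommand{\NC}{N_{\mathrm{C}}}
\newcommand{\hQ}{h_{\mathrm{Q}}}
\newcommand{\hC}{h_{\mathrm{C}}}
\newcommand{\ketbra}[2]{\lvert #1\rangle\!\langle #2\rvert}

\begin{document}

\title{A short proof of the average-case bound on quantum advantage in machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the number of experiments that classical and quantum machine learning (ML) models need
to predict the output of an unknown quantum process. Huang, Kueng and Preskill proved that if a
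quantum ML model reaches average prediction error $\epsilon$ with $\NQ$ runs of a process with $m$
output qubits, then a classical ML model reaches error $\mathcal{O}(\epsilon)$ with
$\mathcal{O}(m\NQ/\epsilon)$ runs. We give a self-contained proof of about one page. The classical
model simulates the quantum model many times with the process replaced by pure noise, and keeps the
simulated predictor that best fits its own data. The analysis needs one identity for Pauli matrices
and Markov's inequality, and involves no packing nets or entropies. It yields error $3\epsilon$, and
it applies even to quantum models that succeed with exponentially small probability.
\end{abstract}

\maketitle

\section{Introduction}

A quantum computer attached to an experiment can store and process the output coherently, whereas
a classical computer sees only measurement outcomes. Huang, Kueng and Preskill~\cite{HKP} asked how
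many runs of the experiment this ability can save in machine learning (ML). They studied the
prediction of
\begin{equation}
  f_{\cE}(x)=\Tr\big(O\,\cE(\ketbra{x}{x})\big),
\end{equation}
for a classical input $x$, a known observable $O$, and an unknown completely positive and trace
preserving (CPTP) map $\cE$ with $m$ output qubits. Their main result \cite[Theorem~1]{HKP} says
that, for average prediction error of order $\epsilon$, the saving is at most a factor
$\mathcal{O}(m/\epsilon)$.

Their proof compares both kinds of model with a third object, a maximal packing net of the possible
target functions. The quantum model is turned into a decoder for the net, and is bounded using
Fano's inequality, Holevo's theorem, and an induction based on three further entropy inequalities.
The classical model searches the net. Its analysis uses two rounds of Bernstein's inequality, each
split into two regimes.

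Here we build the classical model directly from the quantum one. Applying a random Pauli operator
to the output of $\cE$ turns that output into pure noise, yet with probability $4^{-m}$ the operator
is the identity. So a quantum model that is fed pure noise in place of its $\NQ$ queries keeps at
least a fraction $4^{-m\NQ}$ of its success probability. Such runs cost no experiments, and about
$4^{m\NQ}$ of them produce a list containing a good predictor. Selecting a good predictor from the
list costs a number of experiments that is only logarithmic in its length.

The ingredients have precedents. Beimel, Nissim and Stemmer~\cite{BNS} generated such a list from a
differentially private learner. Comparison with one fixed channel is known in channel
discrimination~\cite{NK,WBHK}, and the selection step is standard in statistics~\cite{Barron}. Our
contribution is to combine them so that neither a net nor a quantum lower bound is needed. We prove
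every step from first principles.

\section{Machine learning settings}
\label{sec:settings}

We use the settings of Ref.~\cite{HKP}. The map $\cE$ belongs to an arbitrary set $\cF$ of CPTP maps
from $n$ qubits to $m$ qubits. The observable obeys $\lVert O\rVert\le1$, so $f_{\cE}$ maps
$\{0,1\}^n$ to $[-1,1]$. Only uses of $\cE$ are counted. Computation and randomness are free.

\paragraph{Restricted classical ML:}
In experiment $i$, the model picks an input $x_i$ and measures $O$ once on
$\cE(\ketbra{x_i}{x_i})$. The outcome $o_i\in[-1,1]$ has conditional mean $f_{\cE}(x_i)$. After
$\NC$ experiments, a randomized classical algorithm converts the pairs $(x_i,o_i)$ into a
predictor $\hC$.

\paragraph{Quantum ML:}
The model alternates $\NQ$ queries with CPTP maps $\mathcal{C}_t$ of its own choice, on a memory of
any size, and obtains
\begin{equation}\label{eq:state}
  \rho_{\cE}=\mathcal{C}_{\NQ}(\cE\otimes\mathcal{I})\cdots
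  \mathcal{C}_1(\cE\otimes\mathcal{I})(\rho_0).
\end{equation}
It then makes predictions by measuring this state. As in \cite[Appendix~C]{HKP}, we fix any order in
which the inputs are presented. The whole prediction phase is then one POVM on $\rho_{\cE}$, whose
outcome is a function $\hQ:\{0,1\}^n\to\mathbb{R}$. We write $\mu_{\cE}$ for the distribution of
$\hQ$. This distribution is defined for every CPTP map from $n$ to $m$ qubits, whether or not it
belongs to $\cF$.

\section{Average-case prediction error}

Given an input distribution $\cD$, the error of a predictor $h$ is
\begin{equation}
  R_{\cE}(h)=\sum_{x\in\{0,1\}^n}\cD(x)\,\lvert h(x)-f_{\cE}(x)\rvert^2 .
\end{equation}
We prove the theorem of Huang, Kueng and Preskill in the following explicit form.

\begin{theorem}\label{thm:main}
Let $\cD$, $O$ and $\cF$ be as above, and let $\epsilon>0$, $p\in(0,1]$ and $\delta\in(0,1)$.
Assume that a quantum ML model with $\NQ$ queries achieves $R_{\cE}(\hQ)\le\epsilon$ with
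probability at least $p$, for each $\cE\in\cF$. Then a restricted classical ML model with
\begin{equation}\label{eq:NC}
  \NC=\left\lceil\frac{32}{\epsilon}\left(m\NQ\ln4+\ln\frac{4}{p\delta^2}\right)\right\rceil
\end{equation}
queries achieves $R_{\cE}(\hC)\le3\epsilon$ with probability at least $1-\delta$, for each
$\cE\in\cF$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\Delta(Y)=\Tr(Y)\,I/2^m$ be the channel that discards its $n$ input qubits and returns $m$
maximally mixed qubits. The first part of the proof is the random Pauli argument above, which gives
\begin{equation}
  \mu_{\Delta}\ge4^{-m\NQ}\mu_{\cE}.
\end{equation}
A list of $K\approx4^{m\NQ}/p$ samples from $\mu_\Delta$ is therefore likely to contain a function
$g$ with error at most $\epsilon$.

The classical model draws such a list, runs $\NC$ experiments on inputs sampled from $\cD$, and
returns the entry with the least squared training error. The second part of the proof shows that a
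fixed entry with error above $3\epsilon$ fits the data at least as well as $g$ with probability at
most $e^{-\NC\epsilon/32}$. A union bound over the list finishes the argument.
Appendix~\ref{app:proof} contains the complete proof.
\end{proof}

Taking $p=2/3$ and any constant $\delta$ gives the statement of Ref.~\cite{HKP}: error
$\mathcal{O}(\epsilon)$ from $\NC=\mathcal{O}(m\NQ/\epsilon)$ experiments. This order is optimal for
restricted classical models \cite[Appendix~D]{HKP}. Equation~\eqref{eq:NC} shows that it is
unchanged when $p$ and $\delta$ are as small as $2^{-\mathcal{O}(m\NQ)}$.

\section{Conclusion and outlook}

The average-case limit on quantum advantage follows from one fact about quantum channels: pure
noise on $m$ qubits is a mixture in which any given channel appears with weight $4^{-m}$. The
resulting classical model needs only a description of the quantum model and training data drawn
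from $\cD$. It uses no further knowledge of $\cF$ or $\cD$.

Like the original proof, ours says nothing about running time, since the list is exponentially
long. It would be interesting to find natural quantum ML models for which the list can be searched
efficiently.

\onecolumngrid
\newpage
\appendix

\section*{\Large Appendix}

\paragraph*{\textbf{Roadmap:}}
Appendix~\ref{app:related} describes the earlier proofs and the sources of the ideas we use.
Appendix~\ref{app:proof} proves Theorem~\ref{thm:main} without relying on any cited result.
Appendix~\ref{app:refine} records two refinements that are not needed for the theorem.

\section{Related works}
\label{app:related}

\paragraph{Limits on quantum advantage in learning:}
For Boolean functions, quantum and classical learners were compared in Refs.~\cite{SG,AdW}. The
result for general quantum processes is due to Huang, Kueng and Preskill~\cite{HKP}, who obtain
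error $12\epsilon$. Besides the entropic argument, they give a second proof of their quantum lower
bound by the polynomial method. That proof has $n+m$ in place of $m$, and still needs the packing
net and the same statistical analysis. We know of no other earlier proof of their theorem. Their
exponential separation for worst-case prediction is a separate result, which we do not revisit.

\paragraph{Channel discrimination:}
Nakahira and Kato \cite[Eq.~(3)]{NK} bound the success probability of adaptive channel
discrimination by replacing every query with a multiple of one fixed channel that dominates all the
candidates. Lemma~\ref{lem:noise} is an instance of this principle, which can also be phrased using
the max-relative entropy of channels~\cite{WBHK}. The Pauli identity in its proof is the quantum
one-time pad~\cite{AMTW}. Replacing an unknown state by the maximally mixed state, at an exponential
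cost in success probability, is also a familiar device in complexity theory~\cite{MW}.

\paragraph{Private learning:}
The closest precedent for our reduction is due to Beimel, Nissim and Stemmer
\cite[Lemmas~3.12 and~3.15]{BNS}. They run a differentially private learner exponentially many times
on an all-zero database, show that one of the outputs is likely to be accurate, and select from the
list using real data. We follow this plan. The channel $\Delta$ plays the role of the all-zero
database, and Lemma~\ref{lem:noise} plays the role of privacy.

\paragraph{Classical learning theory:}
Least squares over $K$ bounded functions is known to come within a constant factor of the best error,
up to an additive term of order $\ln(K)/N$ for $N$ samples; see Ref.~\cite{Barron}, and
Ref.~\cite{LM} for more general results. The reason is that the variance of a difference of losses
is controlled by the prediction errors. Ref.~\cite{HKP} also uses least squares and a variance bound
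of this kind. Lemma~\ref{lem:compare} is a version of this standard argument. It is short because it
compares two candidates directly, and averages over the input and the measurement outcome in a
single exponential moment.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Fix $\cE\in\cF$, and abbreviate $f=f_{\cE}$ and $R=R_{\cE}$. Recall that $\Delta(Y)=\Tr(Y)\,I/2^m$.

\subsection{Quantum machine learning models run on pure noise}

\begin{lemma}\label{lem:noise}
For every measurable set $S$ of predictors, $\mu_\Delta(S)\ge4^{-m\NQ}\mu_{\cE}(S)$.
\end{lemma}

\begin{proof}
Let $P$ range over the $4^m$ Pauli operators on $m$ qubits. Every $m$-qubit operator $A$ obeys
\begin{equation}
  4^{-m}\sum_P PAP=\Tr(A)\,I/2^m .
\end{equation}
By linearity it suffices to check this when $A$ is a Pauli operator. It is clear for $A=I$. Any
other Pauli operator commutes with half of the $P$ and anticommutes with the rest, so both sides
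vanish.

Define the channels $\cE_P(Y)=P\,\cE(Y)P$. Since $\cE$ preserves the trace, the identity says that
$\Delta=4^{-m}\sum_P\cE_P$ as linear maps. Substitute this for each of the $\NQ$ queries in
Eq.~\eqref{eq:state} and expand. This writes $\rho_\Delta$ as the uniform average of $4^{m\NQ}$
density operators, one for each sequence $(P_1,\dots,P_{\NQ})$. The sequence $(I,\dots,I)$ gives
$\rho_{\cE}$. Hence $\rho_\Delta-4^{-m\NQ}\rho_{\cE}$ is positive semidefinite, and taking its trace
against the POVM element for $S$ proves the claim.
\end{proof}

\subsection{Comparing two predictors on classical data}

Draw $x_1,\dots,x_N$ independently from $\cD$, and let $o_i$ be the outcome of measuring $O$ on
$\cE(\ketbra{x_i}{x_i})$. The training error of $h$ is $L(h)=\sum_{i=1}^N(h(x_i)-o_i)^2$.

\begin{lemma}\label{lem:compare}
Let $g,h:\{0,1\}^n\to[-1,1]$ be fixed functions with $R(g)\le\epsilon$ and $R(h)>3\epsilon$. Then
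\begin{equation}
  \Pr[L(h)\le L(g)]\le e^{-N\epsilon/32}.
\end{equation}
\end{lemma}

\begin{proof}
For one sample $(x,o)$, set $a=g(x)-f(x)$, $b=h(x)-f(x)$ and $\xi=o-f(x)$. The difference
$L(g)-L(h)$ is a sum of $N$ independent copies of
\begin{equation}
  Z=(g(x)-o)^2-(h(x)-o)^2=(a-b)(a+b-2\xi).
\end{equation}
Both squares lie in $[0,4]$, so $\lvert Z\rvert\le4$. We also have $\lvert a-b\rvert\le2$,
$\E[\xi\mid x]=0$ and $\E[\xi^2\mid x]\le\E[o^2\mid x]\le1$. Therefore
\begin{align}
  \E[Z\mid x]&=a^2-b^2,\label{eq:first}\\
  \E[Z^2\mid x]&\le(a-b)^2\big((a+b)^2+4\big)\le4(a+b)^2+4(a-b)^2=8(a^2+b^2).\label{eq:second}
\end{align}
The averages of $a^2$ and $b^2$ over $x$ are $R(g)$ and $R(h)$. Using $e^t\le1+t+t^2$ for
$\lvert t\rvert\le1$, we get
\begin{equation}\label{eq:mgf}
  \E e^{Z/32}\le1+\frac{R(g)-R(h)}{32}+\frac{R(g)+R(h)}{128}
  =1+\frac{5R(g)-3R(h)}{128}\le1-\frac{\epsilon}{32}\le e^{-\epsilon/32}.
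\end{equation}
Markov's inequality and independence now give
$\Pr[L(g)-L(h)\ge0]\le\big(\E e^{Z/32}\big)^N\le e^{-N\epsilon/32}$.
\end{proof}

\subsection{Combining the two bounds}
\label{app:combine}

Set $q=p\,4^{-m\NQ}$ and $K=\lceil\ln(2/\delta)/q\rceil$. The restricted classical ML model has two
steps.
\begin{enumerate}
  \item Draw $K$ independent functions from $\mu_\Delta$ and clip their values to $[-1,1]$. The
  distribution $\mu_\Delta$ is determined by the quantum model alone, so this step is classical
  sampling and makes no query to $\cE$.
  \item Collect $N=\NC$ samples $(x_i,o_i)$ as above, independently of the list. Output an entry
  $\hC$ of the list that minimizes $L$.
\end{enumerate}

Apply Lemma~\ref{lem:noise} to $S=\{h:R(h)\le\epsilon\}$. Each draw lies in $S$ with probability at
least $q$. Clipping cannot increase $R$, because $f$ takes values in $[-1,1]$. So the list contains
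an entry with $R\le\epsilon$, except with probability at most $(1-q)^K\le e^{-qK}\le\delta/2$.

Condition on a list with such an entry, and call the first one $g$. If $R(\hC)>3\epsilon$, then some
entry $h$ with $R(h)>3\epsilon$ has $L(h)\le L(g)$. By Lemma~\ref{lem:compare} and a union bound,
this has probability at most
\begin{equation}
  K\,e^{-\NC\epsilon/32}\le\frac{2}{q\delta}\cdot\frac{q\delta^2}{4}=\frac{\delta}{2}.
\end{equation}
Here we used $K\le(1+\ln(2/\delta))/q\le2/(q\delta)$ and Eq.~\eqref{eq:NC}. The two failure
probabilities add up to at most $\delta$, which proves Theorem~\ref{thm:main}. \qed

\medskip
For $p=2/3$ and constant $\delta$, Eq.~\eqref{eq:NC} is $\mathcal{O}(m\NQ/\epsilon)$ whenever
$\epsilon\le1$ and $m\NQ\ge1$. In the two remaining cases, error $\mathcal{O}(\epsilon)$ needs no
queries. If $\epsilon>1$, output the zero function. If $m\NQ=0$, then $\mu_{\cE}$ does not depend on
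$\cE$. The sets $S$ for any two maps in $\cF$ then intersect, as each has probability at least
$2/3$. By the triangle inequality in $L^2(\cD)$, any fixed $f_{\cE_0}$ with $\cE_0\in\cF$ has error
at most $4\epsilon$.

\section{Refinements}
\label{app:refine}

\paragraph{Predictors from the target class:}
The classical model constructed in Ref.~\cite{HKP} outputs a function $f_{\cE'}$ with $\cE'\in\cF$,
although their theorem does not require this. Given $\cF$ and $\cD$, our model can do the same with
no further queries. It outputs $f_{\cE'}$ for any $\cE'\in\cF$ with $R_{\cE'}(\hC)\le3\epsilon$, and
chooses arbitrarily if there is none. When $R_{\cE}(\hC)\le3\epsilon$, such a map exists, because
$\cE$ is one. The triangle inequality then gives
$R_{\cE}(f_{\cE'})\le(2\sqrt{3\epsilon})^2=12\epsilon$, which is the error obtained in
Ref.~\cite{HKP}.

\paragraph{Prediction error close to $\epsilon$:}
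The factor $3$ can be replaced by $1+\gamma$ for any $\gamma>0$. Put $\theta=\gamma/(4+2\gamma)<1/2$,
and suppose that $R(g)\le\epsilon$ and $R(h)>(1+\gamma)\epsilon$. In place of Eq.~\eqref{eq:mgf},
the moment bounds \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}
  \E e^{\theta Z/8}\le1+\frac{\theta}{8}\big((1+\theta)R(g)-(1-\theta)R(h)\big)
  \le1-\frac{\gamma^2\epsilon}{32(2+\gamma)} .
\end{equation}
The rest of the proof is unchanged. Thus Theorem~\ref{thm:main} holds with error
$(1+\gamma)\epsilon$ once the constant $32$ in Eq.~\eqref{eq:NC} is replaced by
$32(2+\gamma)/\gamma^2$.

\end{document}
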